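# The Optimal Exponential Size of Linear Formulations for the Generalized Minimum Spanning Tree Problem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This article asks how large a linear formulation of the *Generalized Minimum Spanning Tree Problem* must be, as a function of the number $k$ of clusters. For every $\varepsilon>0$ there are constants $b,C>0$ with the following property. If $k$ is large and every cluster has at least $2^{C\log^2k}$ vertices, then every cost-independent linear relaxation with fewer than $2^{(1-\varepsilon)k}$ inequalities has integrality gap greater than $2^{bk}$ on 0–1 costs. Auxiliary variables are unrestricted and no complexity assumption is used. For fixed $\varepsilon$, dynamic programming gives an exact formulation of size $(2+\varepsilon)^kn^{O(1)}$ on $n$ vertices. The optimal base of the exponential is therefore 2.

**Keywords:** spanning trees, extended formulations, integrality gap, lower bounds.

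# 1 Introduction

Our aim is to measure what it costs to strengthen the known relaxations of the *Generalized Minimum Spanning Tree Problem* (GMSTP). An instance has $n$ vertices, divided into $k$ clusters, and a cost for every edge between two different clusters. One seeks a cheapest tree with exactly one vertex in each cluster. Myung, Lee and Tcha [15] showed that the problem is NP-hard and gave four formulations. Feremans, Labbé and Laporte [7] compared eight. They proved that the four strongest define the same polytope, which is contained in the polytopes of the other four. Among the strongest is the multiflow formulation *mflow*, with $O(kn^2)$ inequalities.

We show that a relaxation must become as large as an exact formulation, up to lower order terms in the exponent, before it offers even a very weak guarantee. Suppose that all clusters have size $\rho$, where $\log\rho$ grows faster than $\log^2k$ and more slowly than $k$, and that the constraints do not depend on the costs. Then the smallest exact formulation has $2^{(1+o(1))k}$ inequalities, and so does the smallest relaxation whose integrality gap is within any prescribed bound $2^{o(k)}$. In particular, no exact formulation of size $(2-\varepsilon)^kn^{O(1)}$ exists for all instances.

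Lower bounds for arbitrary formulations rest on the factorization theorem of Yannakakis [17] and its approximate version [2]. The first superpolynomial bounds for explicit polytopes are due to Fiorini et al. [8]. The closest earlier result is the exponential bound of Rothvoss [16] for perfect matchings. Through the construction of Section 4 with blocks of size two, it gives $2^{\Omega(k)}$ for exact GMSTP formulations, but it does not determine the base. Kothari, Meka and Raghavendra [13] obtain weakly exponential bounds for approximating constraint satisfaction problems. Two recent preprints give size bounds for Steiner problems [18] and for other polytopes [19]. For algorithms, the optimality of base 2 for the Steiner tree problem has been derived from the Set Cover Conjecture [5]. We know of no earlier unconditional bound $2^{(1-\varepsilon)k}$ for the GMSTP.

Several ingredients are borrowed. Our costs generalize the odd cuts used in [16]. Testing nonnegative factors against a locally consistent but globally impossible solution, after fixing a few coordinates, comes from [3, 13]. Fourier analysis of sums over random blocks appears in [10]. Lemma 4 is in the spirit of the inequalities of Kane and Tao [12], and it tensorizes as in [1]. The upper bound adapts the Steiner tree recursions of [6, 9] and converts them to a linear program as in [14]. The new contribution is the lower bound, whose main step is the sharp estimate of Lemma 7.

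Section 2 fixes the notation and Section 3 gives the exact formulation. The hard instances are built in Section 4. Section 5 contains two Fourier inequalities, from which the lower bound is derived in Section 6. Section 7 lists what remains open.

# 2 Notations

As in [7], the vertex set $V$ is partitioned into clusters $V_l$ $(l\in K)$, and $E$ contains all pairs of vertices from different clusters. We put $k=|K|$ and $n=|V|$. A *Generalized Spanning Tree* (GST) is a tree with exactly one vertex per cluster. The least cost of a GST under $c\in\mathbb R^E$ is $\mathrm{opt}(c)$.

A *linear relaxation* is a polyhedron $Q$, in any dimension, with an affine map $x:Q\to\mathbb R^E$ whose image contains the incidence vector of every GST. It may depend on the clusters but not on the costs. Its *size* is its number of inequalities; equations and variables are not counted. It is *exact* if the image is the convex hull of the GSTs. Writing $\mathrm{lp}(c)=\inf_Q c\cdot x$, we say that its *gap* is at most $g$ if $\mathrm{opt}(c)\le g\cdot\mathrm{lp}(c)$ for all $c\in\{0,1\}^E$.

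Logarithms have base 2, except for $\ln$, and $H$ is the binary entropy function. For a prime $q$, let $\omega=\exp(2\pi\sqrt{-1}/q)$. For $f:\mathbb Z_q^I\to\mathbb C$, put
$$\hat f(\xi)=\mathbb E_s\big[f(s)\,\omega^{\xi\cdot s}\big].$$
This expectation and the norms $\|f\|_p$ use the uniform distribution. For $\gamma\in\mathbb Z_q^I$, let $|\gamma|$ be the number of nonzero entries. The *weight* of $\gamma$ is its distance from the nearest constant vector, truncated at $|I|/2$:
$$\mathrm{wt}(\gamma)=\min\Big\{|I|-\max_{v\in\mathbb Z_q}|\gamma^{-1}(v)|,\ |I|/2\Big\}.$$

# 3 An exact formulation based on dynamic programming

Fix $0<\alpha\le1/2$ and let $h=\lceil\log(1/\alpha)\rceil+2$. Consider a tree with at most one vertex per cluster, in which a set $X$ of at most $h$ vertices is marked. Its *state* is $(S,X)$, where $S$ is the set of clusters it meets. We allow the following operations, provided that the result has at most $h$ marks.

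- *Start.* Produce $(\{l\},\{i\})$, where $i\in V_l$.
- *Extend.* From $(S,X)$, produce $(S\cup\{l\},X\cup\{j\})$ by adding an edge $\{i,j\}$, where $i\in X$, $j\in V_l$ and $l\notin S$.
- *Forget.* From $(S,X)$, produce $(S,X\setminus\{i\})$, where $i\in X$.
- *Glue.* From $(S,X)$ and $(S',\{i\})$, produce $(S\cup S',X)$ by taking the union of the trees. Here $i\in X$, the sets $S$ and $S'$ share only the cluster of $i$, $|S|\ge2$, and $2\le|S'|\le\alpha k+1$.

Gluing to a one-vertex tree changes nothing and is omitted. Every derivation of the final state $(K,\emptyset)$ builds a GST. The converse also holds.

**Lemma 1.** Every GST is built by some derivation of $(K,\emptyset)$.

**Proof.**

a) A tree with at most $\alpha k+1$ vertices and one marked vertex $i$ can be derived using two marks. By induction, derive the subtree of each child $j$ of $i$ with $j$ marked. Extend it to $i$, forget $j$, and glue the resulting trees at $i$.

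b) We claim that a subtree with $t$ vertices can be attached to a marked vertex, restoring the original marks at the end. This uses no extra mark if $t\le\alpha k$, and at most $1+\lceil\log(t/(\alpha k))\rceil$ extra marks otherwise.

The first case follows from a) and one gluing. In the second case, walk down the subtree, always moving to a child with the most descendants. At each vertex of the walk, first attach the subtrees of the other children recursively. Then extend to the next vertex and forget the current one. The walk needs two extra marks. During a recursive call it holds only one, and the call concerns at most $t/2$ vertices. The claim follows by induction.

c) Start from any vertex of the GST, attach the subtrees of its children by b), and forget it. At most $h$ marks are used. ∎

Introduce a variable $\lambda_o$ for each operation $o$. Let $O^+(\sigma)$ and $O^-(\sigma)$ be the sets of operations that produce and consume a state $\sigma$, and let $O(e)$ be the set of extensions adding the edge $e$.

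***Dynamic programming formulation (dp)***

$$
\begin{aligned}
\lambda(O^+(K,\emptyset))&=1,\\
\lambda(O^+(\sigma))&=\lambda(O^-(\sigma))&&(\sigma\ne(K,\emptyset)),\\
x_e&=\lambda(O(e))&&(e\in E),\\
\lambda&\ge0.
\end{aligned}
$$

**Proposition 2.** Formulation *dp* is exact and has size at most $2^{(1+H(\alpha))k}\,n^{O(\log(1/\alpha))}$.

**Proof.** By Lemma 1, every GST gives a feasible point. Conversely, let $(x,\lambda)$ be feasible. Beginning with the final state, choose an operation producing the required state, with probability proportional to $\lambda_o$, and continue recursively with its inputs. This terminates, since each input has fewer clusters than the output, or the same clusters and more marks. By induction backwards from the final state, the expected number of uses of $o$ is $\lambda_o$. Hence $x$ is the expected incidence vector of a random GST.

There are at most $2^k(n+1)^h$ states. Each is the first input of at most $h(n+1+2^{H(\alpha)k})$ operations, and there are $n$ starting operations. ∎

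# 4 A family of instances based on modular sums

Let $q$ be a prime, and let $U$ be a set of $u=Nd$ elements, where $N\ge3$ and $1+N+u\le k$. Assume that every cluster has at least $\binom ud$ vertices. We give names to the following vertices:

- a root $0$ in one cluster;
- in the $j$th of $N$ further clusters, a vertex $(j,W)$ for each $d$-element set $W\subseteq U$;
- for each $t\in U$, a vertex $t$ in a cluster of its own;
- one *padding vertex* in each remaining cluster.

For $s\in\mathbb Z_q^U$, write $s(W)=\sum_{t\in W}s_t$, and let $\Omega=\{s:s(U)=1\}$. Each $s\in\Omega$ defines a cost vector $c^s\in\{0,1\}^E$. Its edges of cost zero are the edges $\{0,(j,W)\}$ with $s(W)=0$, the edges $\{(j,W),t\}$ with $t\in W$, and the edges from $0$ to the padding vertices.

Let $\Pi=(W_1,\dots,W_N)$ range over the ordered partitions of $U$ into blocks of size $d$. The GST $T_\Pi$ joins $0$ to the padding vertices and to each $(j,W_j)$, and joins $(j,W_j)$ to the elements of $W_j$. Its cost under $c^s$ is $|z|$, where
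$$z=z(s,\Pi)=(s(W_1),\dots,s(W_N)).$$

For a real function $A$ on $\Omega$, define
$$L_\Pi(A)=\sum_{\gamma\in\mathbb Z_q^N:\ |\gamma|<N/2}\ \mathbb E_{s\in\Omega}\big[A(s)\,\omega^{\gamma\cdot z(s,\Pi)}\big]. \tag{1}$$
This number is real, because the terms for $\gamma$ and $-\gamma$ are conjugate. The functional $L_\Pi$ imitates evaluation at $z=0$, a value that $z$ never takes.

**Lemma 3.**

a) $\mathrm{opt}(c^s)\ge1$ for all $s\in\Omega$.

b) $L_\Pi(|z|-\delta)=-\delta$ for every $\Pi$ and every real $\delta$.

**Proof.**

a) A GST of cost zero uses only named vertices, including one vertex $(j,W_j)$ for each $j$. Every $t\in U$ has an incident edge, so the sets $W_j$ cover $U$. Since $u=Nd$, they partition $U$, and every $t$ is a leaf. Each $(j,W_j)$ must then be joined directly to $0$. This gives $s(W_j)=0$ for all $j$, contradicting $s(U)=1$.

b) For uniform $s\in\Omega$, the vector $z$ is uniform on $\{z:\sum_jz_j=1\}$. Thus $\mathbb E[\omega^{\gamma\cdot z}]=0$ unless $\gamma$ is constant, and so $L_\Pi(1)=1$. Next, $\mathbf 1[z_j=0]=q^{-1}\sum_v\omega^{vz_j}$. If $|\gamma|<N/2$, adding $v$ to the $j$th entry of $\gamma$ gives a constant vector only if it gives the zero vector. For each $v$ this happens for exactly one $\gamma$ in (1). Hence $L_\Pi(\mathbf 1[z_j=0])=1$ for all $j$, and $L_\Pi(|z|)=0$. ∎

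# 5 Two Fourier inequalities

The first inequality explains why we use a large prime instead of parity. On a large cyclic group, a function with two nearly maximal Fourier coefficients must be highly concentrated.

**Lemma 4.** For every $M\ge1$ there are a prime $q$ and a number $r\ge2$ with the following property. Let $0<\theta\le1$, and let $\theta_v\in[0,1]$ $(v\in\mathbb Z_q)$ have sum $1+\theta$. Define $p$ by $1-1/p=\theta/(Mr)$. Then for every finite set $I$ and every $f:\mathbb Z_q^I\to\mathbb C$,
$$\sum_{\xi\in\mathbb Z_q^I}\Big(\prod_{t\in I}\theta_{\xi_t}\Big)|\hat f(\xi)|^r\le\|f\|_p^r. \tag{2}$$

**Proof.**

a) Suppose first that $|I|=1$, and normalize $\|f\|_1=1$. Put $g=|f|$ and $D=\mathbb E[g\ln g]\ge0$. Jensen's inequality gives $\mathbb E[g^p]\ge e^{(p-1)D}$, so that $\|f\|_p^r\ge1+\theta D/M$.

Let $a_1\ge a_2$ be the two largest values of $|\hat f|$; both are at most 1. The left side of (2) is at most $a_1^r+\theta a_2^r$. It therefore suffices to prove
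$$a_1^r+\theta a_2^r\le1+\theta D/M. \tag{3}$$
We may multiply $f$ by a character and by a constant of modulus one, and rescale its argument. Since $q$ is prime, we may thus assume $\hat f(0)=a_1$ and $|\hat f(1)|=a_2$. Writing $f=g\psi$ with $|\psi|=1$, Cauchy–Schwarz gives
$$\|f-g\|_1^2\le\mathbb E\big[g|\psi-1|^2\big]=2(1-a_1).$$
Consequently
$$a_2\le|\hat g(1)|+\sqrt{2(1-a_1)}. \tag{4}$$
We distinguish two cases according to a small constant $\zeta>0$.

*Case $a_2\ge1-\zeta$.* By (4), $|\hat g(1)|\ge1-\zeta'$, where $\zeta'=\zeta+\sqrt{2\zeta}$. Let $\phi$ be the argument of $\hat g(1)$. By Markov's inequality, the density $g$ gives mass at least $1/2$ to
$$Y=\{s:\cos(2\pi s/q-\phi)\ge1-2\zeta'\}.$$
The log-sum inequality yields $D\ge\frac12\ln(q/|Y|)-\ln2$, and
$$|Y|/q\le\pi^{-1}\arccos(1-2\zeta')+1/q.$$
Choose $\zeta$ small and $q$ large, depending only on $M$, so that these bounds force $D\ge M$. Then (3) holds.

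*Case $a_2<1-\zeta$.* Pinsker's inequality gives $|\hat g(1)|\le\|g-1\|_1\le\sqrt{2D}$. By (4), $a_2^2\le4D+4(1-a_1)$. Choose $r\ge2$ with $4(1-\zeta)^{r-2}\le1/M$. Then
$$\theta a_2^r\le\frac{\theta}{M}(D+1-a_1)\le\frac{\theta D}{M}+1-a_1^r,$$
which is (3).

b) Part a) says that the Fourier transform is a contraction from $L^p(\mathbb Z_q)$ to $\ell^r$ with weights $\theta_v$. For larger $I$, apply a) in one coordinate. As $p\le2\le r$, Minkowski's inequality lets us move the $L^p$ norm in that coordinate outside the weighted $\ell^r$ norm in the others. Induction on $|I|$ gives (2). ∎

**Lemma 5.** Let $M,q,r$ be as in Lemma 4, and let $f:\mathbb Z_q^I\to\mathbb R_+$ have mean one. Put $\nu=|I|$. If $\xi$ is a uniformly random rearrangement of a fixed vector of weight $w>0$, then
$$\mathbb E_\xi|\hat f(\xi)|^r\le(\nu+1)^q\,4^{-w}\,\|f\|_\infty^{4w/(M\nu)}.$$

**Proof.** Let $\tau_v$ be the fraction of entries equal to $v$. Products below run over the values with $\tau_v>0$. There are at least $(\nu+1)^{-q}\prod_v\tau_v^{-\nu\tau_v}$ rearrangements [4, Theorem 11.1.3]. Also, $\|f\|_p^r\le\|f\|_\infty^{\theta/M}$ because $\|f\|_1=1$. Thus (2) gives
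$$\mathbb E_\xi|\hat f(\xi)|^r\le(\nu+1)^q\,\|f\|_\infty^{\theta/M}\prod_v(\tau_v/\theta_v)^{\nu\tau_v}.$$
It remains to find admissible weights with $\theta\le4w/\nu$ for which the product is at most $4^{-w}$.

If every $\tau_v$ is less than $1/2$, then $w=\nu/2$. Take $\theta=1$ and $\theta_v=2\tau_v$. The product equals $2^{-\nu}=4^{-w}$.

Otherwise some value $v_0$ has $\tau_{v_0}=1-\tau$, where $\tau=w/\nu\le1/2$. Take $\theta=\min\{1,4\tau\}$, $\theta_{v_0}=1$, and $\theta_v=\theta\tau_v/\tau$ for $v\ne v_0$. The product equals $(1-\tau)^{\nu-w}(\tau/\theta)^w$. For $\tau\le1/4$ this is at most $4^{-w}$. For $\tau>1/4$ it equals $2^{-\nu H(\tau)}$, which is at most $4^{-w}$ since $H(\tau)\ge2\tau$ on $[0,1/2]$. ∎

# 6 A lower bound for all linear relaxations

Fix $0<\varepsilon\le1/10$. Take $M=24/\varepsilon$, let $q$ and $r$ be given by Lemma 4, and put
$$\eta=\varepsilon/r,\qquad C_0=\max\{2/\eta,\ 2(q+2)/\varepsilon\}.$$
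In Lemmas 6 and 7 and Proposition 8, we assume that $d\ge C_0\log u$ and that $u=Nd$ is sufficiently large in terms of $\varepsilon$. In particular $q^N=2^{o(u)}$. Set
$$\kappa=2^{-\eta d},\qquad\beta=2^{-\varepsilon\eta u/2},$$
and note that $Nq\kappa\le1/2$.

Let $A:\Omega\to[0,1]$ have mean $\bar A\ge2^{-u}$, and let $\mu$ be the probability distribution on $\Omega$ proportional to $A$. We will show that $L_\Pi(A)\ge-\beta\bar A$ for all but a tiny fraction of the partitions $\Pi$.

Fix $\Pi$ and a set $J\subseteq\{1,\dots,N\}$ with $|J|<(1/2-\varepsilon)N$. Let $R$ be the complement of $J$. A *witness at $J$* is a pair $(a,\gamma)$, with $a\in\mathbb Z_q^J$ and $\gamma\in\mathbb Z_q^R$ nonconstant, such that

(i) $\mu(z_J=a)\ge2^{-u}$;

(ii) $\big|\mathbb E_\mu[\omega^{\gamma\cdot z_R}\mid z_J=a]\big|\ge\kappa^{\mathrm{wt}(\gamma)}$;

(iii) $a=0$ or $\mathrm{wt}(\gamma)\ge\varepsilon N$.

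**Lemma 6.** If there is no witness at some set $J$ with $|J|<(1/2-\varepsilon)N$, then $L_\Pi(A)\ge-\beta\bar A$.

**Proof.** Splitting each frequency in (1) into its parts on $J$ and on $R$ gives
$$L_\Pi(A)/\bar A=\sum_{|\gamma'|+|\gamma|<N/2}\mathbb E_\mu\big[\omega^{\gamma'\cdot z_J+\gamma\cdot z_R}\big],\qquad\gamma'\in\mathbb Z_q^J,\quad\gamma\in\mathbb Z_q^R.$$

a) Consider the terms with $|\gamma|\le\varepsilon N$. For each such $\gamma$, every $\gamma'$ occurs in the sum. These terms therefore add up to
$$q^{|J|}\sum_{|\gamma|\le\varepsilon N}\mathbb E_\mu\big[\mathbf 1[z_J=0]\,\omega^{\gamma\cdot z_R}\big]. \tag{5}$$
If $\mu(z_J=0)<2^{-u}$, then (5) is at least $-q^N2^{-u}$. Otherwise, note that $\mathrm{wt}(\gamma)=|\gamma|$ for these $\gamma$, because $\varepsilon N\le|R|/2$. No pair $(0,\gamma)$ is a witness, so (5) is at least
$$q^{|J|}\mu(z_J=0)\Big(1-\sum_{j\ge1}(Nq\kappa)^j\Big)\ge0.$$

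b) In every other term, $\varepsilon N<|\gamma|<N/2$. Since $|R|>(1/2+\varepsilon)N$, the vector $\gamma$ has more than $\varepsilon N$ zero entries and more than $\varepsilon N$ nonzero entries. Hence $\mathrm{wt}(\gamma)\ge\varepsilon N$. Condition on the value $a$ of $z_J$. The values violating (i) have total probability at most $q^N2^{-u}$, and all other values violate (ii). The term thus has modulus at most $\kappa^{\varepsilon N}+q^N2^{-u}$.

There are at most $q^N$ terms, so
$$L_\Pi(A)/\bar A\ge-q^N2^{-\varepsilon\eta u}-2q^{2N}2^{-u}\ge-\beta.\qquad∎$$

The next lemma is the source of the base 2. A partition with $L_\Pi(A)<-\beta\bar A$ needs witnesses accounting for almost half of the elements, and each such element costs almost a factor 4 in probability.

**Lemma 7.** For a uniformly random partition $\Pi$,
$$\Pr\big[L_\Pi(A)<-\beta\bar A\big]\le2^{-(1-4\varepsilon)u}.$$

**Proof.**

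a) *A sequence of witnesses.* Suppose that $L_\Pi(A)<-\beta\bar A$, and start with $J_0=\emptyset$. As long as $|J_{i-1}|<(1/2-\varepsilon)N$, Lemma 6 provides a witness $(a_i,\gamma_i)$ at $J_{i-1}$. Choose a most frequent value of $\gamma_i$, breaking ties by a fixed rule. Form $J_i$ by adding to $J_{i-1}$ all indices where $\gamma_i$ differs from this value. There are at most $N$ steps.

Let $R$ be the complement of $J_{i-1}$. Step $i$ adds exactly $\mathrm{wt}(\gamma_i)$ indices, unless it adds more than $|R|/2$. In the latter case the process ends, and the total weight is $|J_{i-1}|+|R|/2\ge N/2$. In both cases, at termination,
$$\sum_i\mathrm{wt}(\gamma_i)\ge(1/2-\varepsilon)N. \tag{6}$$

b) *The number of sequences.* The vectors $\gamma_i$ are determined by the most frequent value at each step and, for each index, the step at which it is added (if any) and its value at that step. By (iii), $a_i=0$ except at steps that add at least $\varepsilon N$ indices, and there are at most $1/\varepsilon$ such steps. The number of possible sequences is therefore at most
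$$\big((N+1)\,q^{2+1/\varepsilon}\big)^N. \tag{7}$$

c) *The probability of one sequence.* Fix a possible sequence; this also fixes the sets $J_i$. Let $\mathcal E_i$ be the event that $(a_i,\gamma_i)$ is a witness at $J_{i-1}$. Since $\gamma_i$ is constant outside $J_i$, this event depends only on the blocks $W_j$ with $j\in J_i$.

Condition on the blocks indexed by $J_{i-1}$. This decides $\mathcal E_1,\dots,\mathcal E_{i-1}$ and condition (i) of $\mathcal E_i$, which we may assume to hold. Let $I$ be the set of elements outside these blocks, so that $|I|\ge u/2$. Let $f$ be the density of $s_I$ under $\mu(\,\cdot\mid z_{J_{i-1}}=a_i)$, relative to the uniform distribution on $\mathbb Z_q^I$.

The density of $\mu$ on $\mathbb Z_q^U$ is at most $q2^u$. Conditioning multiplies it by at most $2^u$, and taking a marginal does not increase its maximum. Hence $\|f\|_\infty\le q4^u\le8^u$.

Define $\xi\in\mathbb Z_q^I$ by $\xi_t=(\gamma_i)_j$ for $t\in W_j$. The remaining blocks form a uniformly random partition of $I$. Thus $\xi$ is a uniformly random rearrangement of a fixed vector of weight $w_i=d\,\mathrm{wt}(\gamma_i)$. Condition (ii) reads $|\hat f(\xi)|\ge2^{-\eta w_i}$. By Markov's inequality and Lemma 5, its conditional probability is at most
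$$2^{r\eta w_i}\,(u+1)^q\,4^{-w_i}\,2^{24w_i/M}=(u+1)^q\,2^{-(2-2\varepsilon)w_i}.$$
Multiplying over the steps and using (6), we obtain
$$\Pr\Big[\bigcap_i\mathcal E_i\Big]\le(u+1)^{qN}\,2^{-(1-3\varepsilon)u}.$$

d) For large $u$, the product of (7) and $(u+1)^{qN}$ is at most $(u+1)^{(q+2)N}$. This is at most $2^{\varepsilon u}$, because $N\log u\le u/C_0$. A union bound over the sequences completes the proof. ∎

**Proposition 8.** Let $\delta\ge2^{-\varepsilon\eta u/4}$. Suppose that nonnegative functions $A_i$ and $B_i$ satisfy
$$|z(s,\Pi)|-\delta=\sum_{i=0}^mA_i(s)B_i(\Pi)\qquad\text{for all }s\in\Omega\text{ and all }\Pi. \tag{8}$$
Then $m\ge2^{(1-5\varepsilon)u}$.

**Proof.** Discard the terms with $A_i=0$, and rescale the others so that $\max A_i=1$. The left side of (8) is at most $N$, so
$$B_i(\Pi)\le N\qquad\text{and}\qquad\sum_i\bar A_iB_i(\Pi)\le N.$$
Applying $L_\Pi$ to (8) and using Lemma 3b gives
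$$\delta=-\sum_iB_i(\Pi)L_\Pi(A_i).$$
By (1), $|L_\Pi(A_i)|\le q^N\bar A_i$. If $\bar A_i<2^{-u}$, this is at most $q^N2^{-u}$. Otherwise, Lemma 7 shows that $-L_\Pi(A_i)\le\beta\bar A_i$ for all but a fraction $2^{-(1-4\varepsilon)u}$ of the partitions. On that fraction, $-L_\Pi(A_i)\le q^N$. Averaging over $\Pi$ yields
$$\delta\le N\beta+(m+1)\,Nq^N\,2^{-(1-4\varepsilon)u}.$$
For large $u$ we have $N\beta\le\delta/2$. Since $2Nq^N=2^{o(u)}$ and $\delta\ge2^{-\varepsilon u/4}$, the bound on $m$ follows. ∎

We can now prove the main result.

**Proposition 9.** For every $\varepsilon_0>0$ there are $b,C>0$ such that the following holds for all sufficiently large $k$. Suppose that every cluster has at least $2^{C\log^2k}$ vertices. Then a linear relaxation has size at least $2^{(1-\varepsilon_0)k}$ if

a) its gap is at most $2^{bk}$, or

b) $\mathrm{lp}(c)=\mathrm{opt}(c)$ for all $c\in\{1,2\}^E$.

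**Proof.** Take $\varepsilon=\min\{\varepsilon_0/6,1/10\}$, with $q,\eta,C_0$ as above, and set
$$d=\lceil C_0\log k\rceil,\qquad N=\Big\lfloor\frac{k-1}{d+1}\Big\rfloor,\qquad C=C_0+1,\qquad b=\varepsilon\eta/8.$$
Then $u=Nd=(1-o(1))k$ and $\binom ud\le k^d\le2^{C\log^2k}$, so the construction of Section 4 applies. Put $\delta=2^{-bk}$. For large $k$, we have $\delta\ge2^{-\varepsilon\eta u/4}$.

Let $Q$ be a relaxation of size $m$. By Lemma 3a, for each $s\in\Omega$ the following affine function is nonnegative on $Q$:
$$c^s\cdot x-\delta\quad\text{in case a)},\qquad(c^s+\mathbf 1)\cdot x-(k-1)-\delta\quad\text{in case b)}.$$
In both cases its value at a preimage of $T_\Pi$ is $|z(s,\Pi)|-\delta$.

By Farkas' lemma, this function agrees on $Q$ with a nonnegative combination of the constant 1 and the $m$ slacks of the inequalities. Let $A_i(s)$ be the multipliers. Let $B_0=1$, and let $B_i(\Pi)$ be the $i$th slack at a fixed preimage of $T_\Pi$. This is a factorization of the form (8). Proposition 8 gives $m\ge2^{(1-5\varepsilon)u}\ge2^{(1-\varepsilon_0)k}$. ∎

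Costs in $\{1,2\}$ satisfy the triangle inequality. Part b) therefore also covers formulations that need only be exact for metric costs.

**Corollary 10.** Suppose that all clusters have size $\rho$.

a) If $\log\rho/\log^2k\to\infty$ and $\log\rho=o(k)$, the least size of an exact formulation is $2^{(1+o(1))k}$. So is the least size of a relaxation with gap at most $g(k)$, for any $g$ with $1\le g(k)\le2^{o(k)}$.

b) Let $0<\varepsilon_0\le1/4$, take $b,C$ from Proposition 9, and let $2^{C\log^2k}\le\rho\le2^{k/4}$ with $k$ large. Add at most $2^{(1-\varepsilon_0)k-1}$ valid inequalities in the edge and vertex variables to any of the eight relaxations of [7]. The resulting gap exceeds $2^{bk}$.

**Proof.**

a) The lower bounds follow from Proposition 9. For the upper bounds, apply Proposition 2 with $\alpha\to0$ slowly enough that $\log(1/\alpha)\log n=o(k)$.

b) By [7], the polytope of *mflow* in the edge and vertex variables is contained in each of the eight polytopes. It thus suffices to add the inequalities to *mflow*, whose size is $O(kn^2)=O(k^32^{k/2})$. The total size stays below $2^{(1-\varepsilon_0)k}$, and Proposition 9a applies. ∎

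# 7 Conclusion

For every fixed $\varepsilon>0$, the GMSTP has exact linear formulations of size $(2+\varepsilon)^kn^{O(1)}$. It has no family of cost-independent relaxations of size $(2-\varepsilon)^kn^{O(1)}$ with gap $2^{o(k)}$ on all instances. In the range of cluster sizes of Corollary 10a, strengthening the best formulations of [7] to such a gap requires, to first order in the exponent, as many inequalities as describing the convex hull.

Three questions remain open. Our proof needs clusters of size $2^{\Theta(\log^2k)}$ or more, and it does not determine the base for clusters of polynomial or constant size. It does not apply to semidefinite formulations. Finally, it does not bound the number of cuts generated for one given cost vector, which is the quantity that matters in a single run of branch-and-cut.
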